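# Assortative Recommendations Attain the Virality Threshold in Undirected Networks with Plentiful Candidates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chaoji, Ranu, Rastogi and Bhatt asked how to recommend at most $k$ relevant connections per user so as to maximize content spread. The independent cascade objective is not submodular in the new edges, and their guarantee covers a surrogate in which content crosses at most one new edge.

We analyze the exact objective. We assume symmetric probabilities on existing edges, a common probability $p<1$ on new edges, and uniformly random sources unknown to the recommender. With arbitrary candidate lists, constant-factor approximation is NP-hard. Suppose, however, that every set of $\Omega(n)$ users contains a relevant pair. We give a polynomial-time algorithm that links users of nearly equal score. As $n\to\infty$, it competes on every such network with every choice of $k$ links per user, relevant or not.

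If a competitor lets $o(n)$ sources reach a fraction $\theta$ of the users, then our links let an arbitrarily small fraction of random sources reach a fraction $\frac{1-p}{6(1+p)^3}\theta^3$. The exponent 3 is best possible. In particular, relevance does not raise the budget at which content can go viral. If no competitor is viral, our spread is optimal up to $o(n)$ whenever the seeding rate is drawn from a nonincreasing density on $(0,1]$.

**General Terms:** Algorithms, Theory

**Keywords:** link recommendation, independent cascade, percolation, assortativity

## 1. INTRODUCTION

A people recommender changes the network over which content travels. Chaoji et al. [4] proposed to exploit this by choosing, among the relevant connections, at most $k$ per user that maximize spread. They found that the objective is not submodular. They therefore introduced the RMPP model, which counts only paths with at most one new edge, and approximated its optimum.

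A per-user budget, however, allows $kn/2$ new edges on $n$ users. Everyone reached through a new edge may have further new edges to pass the content along. The following example shows how much can depend on this feedback.

EXAMPLE 1. *Half of the users form teams of four whose members always share with one another. The other half have no connections. Let $k=1$, and let a new edge transmit with probability $\frac12$.*

*If all users are paired at random, each crossing of a new edge triggers $\frac12\cdot3\cdot\frac12=\frac34$ further crossings on average, and cascades die out. If team members are paired at random among themselves, this number is $\frac32$. The usual branching calculation then shows that a vanishing fraction of sources reaches about 43% of the users. With only one new edge per path, a source reaches at most 20 users under either pairing.* □

A general network has no such teams, and relevance may forbid the pairs we would like to link. Two questions arise. Which recommendations make content viral with the smallest budget? How much spread is lost by insisting that they be relevant?

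We answer both for undirected networks with symmetric edge probabilities, a common probability $p<1$ on new edges, and random sources. Our main contributions are the following.

- We show that with arbitrary candidate lists it is NP-hard to distinguish a spread of $(1-\varepsilon)n$ from one of $\varepsilon n$ (Theorem 1).
- We define a score for each user and a potential $\Phi$ that bounds the exact spread of every set of $k$ links per user (Theorem 2).
- We give an algorithm that nearly attains $\Phi$ when every set of $\Omega(n)$ users contains a relevant pair (Theorem 3). Asymptotically, its output is viral whenever any $k$ links per user are. Otherwise it is optimal, simultaneously for all nonincreasing densities of the seeding rate on $(0,1]$ (Theorem 4).
- Under the same condition, we show that relevance reduces a viral fraction $\theta$ to no less than $\Omega_p(\theta^3)$, and that this loss can occur (Theorems 4 and 5).

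## 2. THE CONTENT MAXIMIZATION PROBLEM WITH RANDOM SOURCES

The network is an undirected graph $G=(V,E)$ on $n$ users. An existing edge $e$ transmits in either direction with an arbitrary probability $p_e$. Every new edge transmits with probability $p\in(0,1)$. This includes the uniform assignment of [4], but not its user-dependent probabilities.

Let $Z$ be the set of *compatible* pairs, which are the non-adjacent pairs relevant enough to recommend. A set of new edges is *$k$-bounded* if each user lies on at most $k$ of them. It is *feasible* if it is also contained in $Z$.

Content with *seeding rate* $h$ originates at each user independently with probability $1-e^{-h}$. Most experiments in [4] also use random sources, but reveal them to the recommender. Here one set of recommendations must serve all future content.

We use the live-edge form of the independent cascade model [13]. Given new edges $X$, each edge of $E\cup X$ is live independently with its probability. The components of the live graph are *clusters*, and content reaches the clusters that contain a source. The spread is

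$$f(X,h)=\mathbf E\sum_{\text{clusters }C}|C|\,(1-e^{-h|C|}).\tag{1}$$

It is increasing and concave in $h$, and $f(X,0)=0$.

**Definition 1.** *Given $G$, $Z$, $k$ and a distribution of $h$, the content maximization problem is to find a feasible $X$ maximizing $\mathbf E_h f(X,h)$.* □

**Theorem 1.** *Fix $k\ge1$, $p\in(0,1)$ and $\varepsilon\in(0,\frac12)$. Given $G$, $Z$ and $h$, it is NP-hard to decide whether some feasible $X$ has $f(X,h)\ge(1-\varepsilon)n$ or every feasible $X$ has $f(X,h)\le\varepsilon n$.*

*Proof.* See Appendix A. □

Some assumption is therefore needed. Let $\alpha(Z)$ be the size of the largest set of users containing no compatible pair. We say that candidates are *plentiful* if $\alpha(Z)=o(n)$.

For instance, suppose that each user belongs to at least one of $g$ interest groups, and that non-adjacent users sharing a group are compatible. This is the compatibility rule of the experiments in [4]. Then $\alpha(Z)\le g\omega$, where $\omega$ is the clique number of $G$.

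**Definition 2.** *For a sequence of networks with $n\to\infty$ and new edge sets $Y$, the viral fraction is*
$$\operatorname{vir}(Y)=\lim_{h\downarrow0}\ \limsup_{n\to\infty} f(Y,h)/n .$$
*We call $Y$ viral if $\operatorname{vir}(Y)>0$.* □

Choosing the sources cleverly cannot increase this fraction. Since $|C|e^{-h|C|}\le1/h$, Equation (1) shows that any source set $S$ reaches at most $f(Y,h)+|S|/h$ users in expectation. Hence $o(n)$ sources reach at most $(\operatorname{vir}(Y)+o(1))n$ users.

## 3. AN UPPER BOUND ON CONTENT SPREAD

We now bound the spread of all $k$-bounded sets at once. This section makes no assumption on $Z$.

### 3.1 A Message Passing Model

Give each user $k$ *ports*. A *wiring* is an involution $\pi$ on the $kn$ ports. A $k$-bounded set defines a wiring: each edge pairs one port at each endpoint, and unused ports are fixed by $\pi$.

Given a message $x_i\in[0,1]$ for every port $i$, perform the following independent experiments.

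- Sample the live edges of $G$ alone, and call the resulting components *blocks*.
- Give each user a Poisson($h$) number of *hits*.
- Give each port $i$ one hit with probability $\sigma_i=p\,x_{\pi(i)}$.

Let $N_B$ be the number of hits on the users and ports of block $B$. Let $a_v$ be the probability that the block $B(v)$ of user $v$ is hit. For a port $i$ of $v$, the probability that $B(v)$ is hit somewhere other than at $i$ is

$$T_i(x)=1-\mathbf E\Big[e^{-h|B(v)|}\prod_{\text{ports }j\ne i\text{ of }B(v)}(1-\sigma_j)\Big].$$

Define

$$F_\pi(x,h)=\mathbf E\sum_B(N_B-1)^+-\frac p2\sum_i x_ix_{\pi(i)}.\tag{2}$$

An extra hit raises $(N_B-1)^+$ exactly when $B$ is already hit. Therefore

$$\frac{\partial F_\pi}{\partial x_{\pi(i)}}=p\,(T_i(x)-x_i),\qquad \frac{\partial F_\pi}{\partial h}=\sum_v a_v.\tag{3}$$

Let $K_0$ be the expected number of blocks, and $H$ the expected number of blocks without a hit. Since $(N-1)^+=N-1+\mathbf 1[N=0]$, we also have

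$$F_\pi(x,h)=hn-K_0+H+p\sum_i\big(x_i-\tfrac12x_ix_{\pi(i)}\big).\tag{4}$$

**Lemma 1.** *Let $h>0$ and $\rho=1-e^{-h}$. For any distribution of the partition into blocks, $T$ has a unique fixed point $x$. Moreover, $\|y-x\|_\infty\le\|T(y)-y\|_\infty/\rho$ for every message vector $y$, and $\|T^m(0)-x\|_\infty\le(1-\rho)^m$.*

*Proof.* The map $T$ is continuous and monotone, so $T^m(0)$ increases to a fixed point $x$. A product of nonnegative nonincreasing affine functions is convex, and $T_i(0)\ge\rho$. Hence $T_i(tz)\ge tT_i(z)+(1-t)\rho$ for $t\in[0,1]$.

Suppose $T$ moves $y$ and $z$ by at most $\eta_y$ and $\eta_z$ in each coordinate. Take the largest $t\le1$ with $y\ge tz$. If $t<1$, then $y_i=tz_i$ for some $i$, and
$$tz_i+\eta_y\ge T_i(y)\ge t(z_i-\eta_z)+(1-t)\rho .$$
So $1-t\le(\eta_y+\eta_z)/\rho$. Exchanging $y$ and $z$ gives $\|y-z\|_\infty\le(\eta_y+\eta_z)/\rho$, which proves uniqueness and the first bound. Finally, $y\ge tx$ implies $T(y)\ge(t+(1-t)\rho)x$, which proves the second. □

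At the fixed point for the wiring $\pi$ and rate $h>0$, write
$$\varphi_\pi(h)=F_\pi(x,h),\qquad A_\pi(h)=\sum_va_v,\qquad W_\pi(h)=\mathbf E\sum_B(N_B-2)^+ .$$

**Lemma 2.** *If $Y$ is $k$-bounded with wiring $\pi$, then $f(Y,h)\le A_\pi(h)$.*

*Proof.* For $u\notin U\subseteq V$, let $\mu_U(u)$ be the probability that $u$ is not reached when the users in $U$ are deleted. We claim that $\mu_U(u)\ge1-a_u$, and that $\mu_U(u)\ge1-x_i$ if a port $i$ of $u$ is wired into $U$. We use induction on $|V\setminus U|$.

Condition on the block $B$ of $u$ in $G-U$. This reveals only edges of $E$ that touch $B$. Let $J$ be the set of ports of $B$ wired to users outside $U\cup B$, and let $w_j$ be the user at the other end of $j\in J$. Then $u$ is unreached exactly when $B$ has no source and no live new edge joins $B$ to a user who is reached after $U\cup B$ is deleted.

These reach events are increasing. By Harris's inequality [11], the conditional probability is therefore at least
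$$e^{-h|B|}\prod_{j\in J}\big(1-p(1-\mu_{U\cup B}(w_j))\big)\ \ge\ e^{-h|B|}\prod_{j\in J}(1-\sigma_j).$$
The last step applies the induction hypothesis to the ports $\pi(j)$.

Enlarging $B$ to $B(u)$ and adding factors only decreases this expression. Taking expectations gives $\mu_U(u)\ge1-a_u$. If $i$ is wired into $U$, then $i\notin J$, and we get $\mu_U(u)\ge1-T_i(x)=1-x_i$. The lemma follows by taking $U=\emptyset$. □

**Lemma 3.** *We have $\varphi_\pi'=A_\pi$ and $2\varphi_\pi=W_\pi+hA_\pi$.*

*Proof.* By Lemma 1, the fixed point is locally Lipschitz in $h$. The $x$-gradient in (3) vanishes there, which gives the first identity.

Consider the hits that fall in blocks with $N_B\ge2$. The expected number on ports is $\sum_i\sigma_iT_i(x)=p\sum_ix_ix_{\pi(i)}$. The expected number on users is $hA_\pi$, by the Poisson identity $\mathbf E[P\psi(P)]=h\,\mathbf E\psi(P+1)$. Substituting into (2),
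$$2\varphi_\pi=\mathbf E\sum_B\big(2(N_B-1)^+-N_B\mathbf 1[N_B\ge2]\big)+hA_\pi=W_\pi+hA_\pi.\qquad\square$$

### 3.2 Scores and the Potential

The identity wiring describes an ideal in which each user is linked to independent copies of herself. For $h\ge0$, define the *potential*
$$\Phi(h)=\max_{\gamma\in[0,1]^V}F_{\rm id}(\gamma,h),$$
where every port of $v$ carries the message $\gamma_v$. By (3), $\Phi$ is nondecreasing and $n$-Lipschitz.

For $h>0$, the derivative in $\gamma_v$ is positive at $\gamma_v=0$ and negative at $\gamma_v=1$. The maximizer is thus the fixed point of Lemma 1:

$$(1-\gamma_v)(1-p\gamma_v)=\mathbf E\prod_{u\in B(v)}e^{-h}(1-p\gamma_u)^k.\tag{5}$$

We call its solution $\gamma_v(h)$ the *score* of $v$. The next lemma is our key step. It says that no wiring exceeds the ideal, and that a wiring pays for every edge whose two messages differ.

**Lemma 4.** *For every wiring $\pi$ with fixed point $x$,*
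$$\Phi(h)\ge\varphi_\pi(h)+\frac{p(1-p)}8\sum_i(x_i-x_{\pi(i)})^2 .$$

*Proof.* See Appendix B. □

When both messages on an edge are large, they instead force blocks to be hit repeatedly.

**Lemma 5.** *For every wiring $\pi$ with fixed point $x$, $\;6W_\pi\ge p(1-p)\sum_ix_i^2x_{\pi(i)}$.*

*Proof.* See Appendix C. □

From now on, let $c_p=\dfrac{1-p}{6(1+p)^3}$.

**Theorem 2.** *Let $Y$ be $k$-bounded, $h>0$ and $\theta=f(Y,h)/n$. Then*

$$\text{(a)}\quad\int_0^hf(Y,t)\,dt\le\Phi(h),\qquad\qquad\text{(b)}\quad h\theta+c_p\,kp\,\theta^3\le\frac{2\Phi(h)}n .$$

*Proof.* Let $\pi$ be the wiring of $Y$. Lemma 3 shows that $\varphi_\pi\ge0$. Lemmas 2–4 then give $\int_0^hf\le\int_0^hA_\pi\le\varphi_\pi(h)\le\Phi(h)$, which is (a).

For (b), put $d_i=x_i-x_{\pi(i)}$. Since $\pi$ is an involution,
$$\sum_ix_i^3-\sum_ix_i^2x_{\pi(i)}=\frac12\sum_i(x_i+x_{\pi(i)})d_i^2\le\sum_id_i^2 .$$
Lemmas 3–5 now give
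$$2\Phi(h)\ge hA_\pi+p(1-p)\sum_i\Big(\frac{x_i^2x_{\pi(i)}}6+\frac{d_i^2}4\Big)\ge hA_\pi+\frac{p(1-p)}6\sum_ix_i^3 .$$
Each port $i$ of $v$ satisfies $a_v\le x_i+px_{\pi(i)}$, and $A_\pi\ge\theta n$ by Lemma 2. So the average message is at least $\theta/(1+p)$. Jensen's inequality completes the proof. □

## 4. AN ASSORTATIVE ALGORITHM FOR CONTENT MAXIMIZATION

Our algorithm imitates the identity wiring by linking users with nearly equal scores. It also avoids pairs that are likely to lie in the same small cluster already.

**Parameters.** Given $\varepsilon\in(0,1)$, let $\eta=\varepsilon^4/(28k^2)$. Let $R$ be the set of rates $\varepsilon+j\varepsilon^2/4$, for integers $j\ge0$, that are at most 1.

The *overlap* $o_X(u,v)$ is the probability that, with new edges $X$, the users $u$ and $v$ lie in a common cluster that has no source at rate $\varepsilon$. If $C$ is the cluster of $u$, then

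$$\sum_vo_X(u,v)=\mathbf E\big[|C|e^{-\varepsilon|C|}\big]\le1/\varepsilon.\tag{6}$$

**Algorithm 1: LinkEquals**

```
Input:  network G, compatible pairs Z, parameters k, p, ε
Output: a feasible edge set X

for each h in R, estimate every score γ_v(h) to within η;
put two users in the same bin if ⌊estimate/η⌋ agrees for all h in R;
X = ∅;
foreach user u do
    foreach v in the bin of u with uv in Z \ X do
        if u and v both have fewer than k edges in X then
            estimate o_X(u,v) to within η;
            if the estimate is at most 2η then add uv to X;
return X;
```

**Computing the estimates.** Replace the expectation in $T$ by an average over $O(\log(n|R|)/(\eta\varepsilon)^2)$ sampled partitions into blocks. By Hoeffding's inequality, with high probability the sampled map moves the true score vector by at most $\eta\varepsilon/4$. Since $\rho\ge\varepsilon/2$, Lemma 1 places its fixed point within $\eta/2$ of the scores. Iterating it $O(\varepsilon^{-1}\log(1/\eta))$ times from 0 gives accuracy $\eta$.

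Each overlap is estimated from $O(\eta^{-2}\log n)$ fresh simulations. All estimates are accurate with probability at least $1-1/n$, and the running time is polynomial in $n$, $k$ and $1/\varepsilon$.

**Analysis of the algorithm.** We obtain the following guarantee.

**Theorem 3.** *There is $\delta=\delta(k,\varepsilon)>0$ with the following property. If $\alpha(Z)\le\delta n$, then with probability at least $1-1/n$ the output $X$ satisfies, for all $h\in[\varepsilon,1]$,*

$$\int_0^hf(X,t)\,dt+\frac{kp}2f(X,\varepsilon)\ \ge\ \Phi(h)-\varepsilon^2n.\tag{7}$$

*Consequently, for every $k$-bounded $Y$, feasible or not,*

$$\frac{f(X,h)}n\ \ge\ c_p\Big(\frac{f(Y,h)}n\Big)^3-\varepsilon,\tag{8}$$

$$\int_0^hf(X,t)\,dt\ \ge\ \int_0^hf(Y,t)\,dt-\frac{kp}2f(X,\varepsilon)-\varepsilon^2n.\tag{9}$$

The proof needs a lower bound on the true spread. We get one by integrating the upper bound of Lemma 2 from $h$ to infinity. Insert the edges of $X$ into $G$ one at a time, and let $\operatorname{cyc}(X)$ be the expected number that are live and whose endpoints are already in one cluster.

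**Lemma 6.** *If $X$ is $k$-bounded with wiring $\pi$, then for $h>0$,*
$$\operatorname{cyc}(X)+\int_0^hf(X,t)\,dt\ \ge\ \varphi_\pi(h)-p\,(kn/2-|X|).$$

*Proof.* Let $K(h)=\mathbf E\sum_Ce^{-h|C|}$, where the sum is over clusters. Then $K'=f(X,\cdot)-n$. Every live new edge either merges two clusters or is counted by $\operatorname{cyc}$, so $\operatorname{cyc}(X)=p|X|-K_0+K(0)$. The left side of the lemma therefore equals
$$L(h)=p|X|-K_0+hn+K(h).$$
Lemmas 2 and 3 give $(L-\varphi_\pi)'=f-A_\pi\le0$. As $h\to\infty$, all messages tend to 1, while $K(h)$ and $H$ tend to 0. By (4), $L-\varphi_\pi$ decreases to $p|X|-pkn/2$. □

*Proof of Theorem 3.* Assume that all estimates are accurate. Fix $h\in R$, let $\gamma=\gamma(h)$, and let $\pi$ be the wiring of $X$. We bound three quantities in Lemma 6.

*The wiring is nearly ideal.* Linked users have scores within $3\eta$. At the message vector $\gamma$, replacing the identity by $\pi$ thus changes each $\sigma_j$ by at most $3\eta$. It changes each $T_i$ by at most $\mathbf E[3\eta k|B|e^{-h|B|}]\le2k\eta/\varepsilon$. By Lemma 1, the fixed point for $\pi$ is within $4k\eta/\varepsilon^2$ of $\gamma$. Equation (3) gives
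$$\varphi_\pi(h)\ge F_\pi(\gamma,h)-4k^2\eta n/\varepsilon^2 .$$
The same replacement changes the first term of (2) by at most $3\eta kn$. By the Cauchy–Schwarz inequality, it does not increase the subtracted sum. Hence
$$\varphi_\pi(h)\ge\Phi(h)-7k^2\eta n/\varepsilon^2=\Phi(h)-\varepsilon^2n/4 .$$

*Cycles are charged to the spread.* When $uv$ is added, its overlap is at most $3\eta$. The probability that $u$ and $v$ are already in one cluster is thus at most $3\eta$ plus the probability that both are reached at rate $\varepsilon$. The latter is at most the average of their two reach probabilities under the final $X$. Summing over edges,
$$\operatorname{cyc}(X)\le\frac{kp}2f(X,\varepsilon)+\frac{3\eta kn}2\le\frac{kp}2f(X,\varepsilon)+\frac{\varepsilon^2n}4 .$$

*Few ports are unused.* The tests in the turn of user $u$ involve at most $k$ different sets $X$. A rejected pair has overlap above $\eta$, so by (6) the turn rejects at most $k/(\varepsilon\eta)$ pairs.

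Call a user *short* if she ends with fewer than $k$ new edges. If $u$ and $v$ are short, compatible and in the same bin, then $uv$ is in $X$ or was rejected in the turn of $u$. The compatibility graph on the short users of one bin thus has maximum degree at most $2k/(\varepsilon\eta)-1$. Greedy selection of an independent set shows that it has at most $2k\alpha(Z)/(\varepsilon\eta)$ vertices.

There are at most $J=(1+1/\eta)^{|R|}$ bins. With $\delta=\varepsilon^3\eta/(4k^2J)$, we get
$$kn/2-|X|\le k^2J\alpha(Z)/(\varepsilon\eta)\le\varepsilon^2n/4 .$$

Lemma 6 now gives (7) for $h\in R$, with error $\frac34\varepsilon^2n$. Any other $h\in[\varepsilon,1]$ can be rounded down to $R$, which lowers $\Phi$ by at most $\varepsilon^2n/4$.

Inequality (9) follows from (7) and Theorem 2(a). For (8), the left side of (7) is at most $(h+kp/2)f(X,h)$. Since $c_p\le\frac12$, Theorem 2(b) gives $\Phi(h)\ge(h+kp/2)\,c_p\theta^3n$. Divide by $(h+kp/2)n\ge\varepsilon n$. □

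The constant $\delta$ is exponentially small because one edge set serves all rates. For a single target rate $h\in[\varepsilon,1]$ we may take $R=\{h\}$, and $\delta$ becomes polynomial in $\varepsilon/k$.

**Theorem 4.** *Fix $k$ and $p\in(0,1)$, and consider any sequence of instances with $\alpha(Z)=o(n)$. Run Algorithm 1 with $\varepsilon\to0$ slowly enough for Theorem 3 to apply, and let $X$ be the outputs of successful runs.*

1. *Every $k$-bounded $Y$ satisfies $\operatorname{vir}(X)\ge c_p\operatorname{vir}(Y)^3$.*
2. *The following are equivalent: $X$ is viral; some $k$-bounded $Y$ is viral; $\limsup\Phi(0)/n>0$.*
3. *Suppose these conditions fail. If $h$ is drawn from any fixed nonincreasing density on $(0,1]$, then*
$$\mathbf E_hf(X,h)\ \ge\max_{Y\ k\text{-bounded}}\mathbf E_hf(Y,h)-o(n).$$
*Also, $f(X,h)\ge\frac12\max_Yf(Y,h)-o(n)$ for every fixed $h\in(0,1]$.*

*Proof.* Part 1 follows from (8) by letting $n\to\infty$ and then $h\downarrow0$.

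If $Y$ is viral, Theorem 2(b) and $\Phi(0)\ge\Phi(h)-hn$ give $\limsup\Phi(0)/n\ge c_pkp\operatorname{vir}(Y)^3/2>0$. Conversely, (7) gives $(h+kp/2)f(X,h)\ge\Phi(0)-o(n)$ for each fixed $h\in(0,1]$. This proves part 2.

If $X$ is not viral, then $f(X,\varepsilon)=o(n)$. By (9), $X$ is optimal up to $o(n)$ for the uniform distribution on any fixed interval $(0,h]$. A nonincreasing density is a mixture of such distributions, and dominated convergence gives the first claim of part 3. The second follows from (9), since monotonicity and concavity give $\frac h2f(\cdot,h)\le\int_0^hf(\cdot,t)\,dt\le hf(\cdot,h)$. □

## 5. DISCUSSION

We give a simple test for the non-viral case. We then show that neither the exponent 3 nor the assumption on candidates can be improved in general.

### 5.1 A Spectral Test

Let $M_{uv}$ be the probability that $u$ and $v$ lie in the same block, and let $\lambda$ be the largest eigenvalue of $M$. Since $(N-1)^+\le\binom N2$,
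$$F_{\rm id}(\gamma,0)\le\frac{kp}2\big(kp\,\gamma^{\mathsf T}M\gamma-(1+p)\|\gamma\|_2^2\big),$$
with equality up to third-order terms in $\gamma$. Testing a small multiple of a nonnegative top eigenvector shows that

$$\Phi(0)=0\iff kp\lambda\le1+p.\tag{10}$$

So no $k$-bounded set is viral when $kp\lambda\le1+p$. Since $\Phi$ is additive over the components of $G$, this test is exact for disjoint copies of a fixed network. In general, a few users can make $\lambda$ large, and one must use $\Phi(0)/n$.

### 5.2 Tightness of the Cubic Bound

**Theorem 5.** *Let $k=1$ and $p=\frac12$, and let $1/q\ge2$ be an integer. There is a sequence of instances with $\alpha(Z)\le7$ in which some $1$-bounded $Y$ has $\operatorname{vir}(Y)\ge q/15$, while every feasible $X$ has $\operatorname{vir}(X)\le2q^3$.*

*Proof.* Let $N\to\infty$ and $m=\lceil2q^3N\rceil$. The network has three parts:

- a *core*, which is a path on $m$ users with edge probabilities 1;
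- $m$ stars, each with $q^{-2}$ leaves and edge probabilities $q$;
- $N/3$ triangles with edge probabilities 1.

Non-adjacent users are compatible when they lie in the same part. Thus $\alpha(Z)\le2+2+3$, and $N\le n\le3N$ for large $N$.

A triangle has $\lambda=3$, and a star has $\lambda\le1+q\cdot q^{-1}+q^2\cdot q^{-2}=3$. A feasible $X$ does not join the core to the other parts. By (10) and Theorem 2(b), those parts contribute nothing to its viral fraction. Hence $\operatorname{vir}(X)\le\limsup m/n\le2q^3$.

To build $Y$, match the star centers to the core. Take a 3-regular graph on the triangles, choosing $N$ along a sequence for which its girth tends to infinity [7]. Assign the three edges at each triangle to its three users. Cut each edge independently with probability $q$, and put the uncut edges in $Y$. Match the freed users to distinct, uniformly random leaves. With probability tending to 1 there are enough leaves.

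Place a single source in the core. It reaches a freed user through her star with probability $\frac12\cdot q\cdot\frac12$. A bounded neighborhood of a triangle is a tree, and with probability tending to 1 its freed users are attached to distinct stars. So, in the limit, a triangle user receives content over her new edge with probability at least $z_\ell$ for every $\ell$, where
$$z_0=0,\qquad z_{\ell+1}=\frac{q^2}4+(1-q)\Big(z_\ell-\frac{z_\ell^2}2\Big).$$
While $z_\ell\le q/5$, each step adds at least $q^2(\frac14-\frac15-\frac1{50})>0$. Hence some $z_\ell$ exceeds $q/5$. For some outcome of $Y$, one source therefore reaches at least $(q/5-o(1))N$ users in expectation. The remark after Definition 2 gives $\operatorname{vir}(Y)\ge q/15$. □

### 5.3 Necessity of Plentiful Candidates

Let $k=1$, and suppose that some set of $\Omega(n)$ users contains no compatible pair. Fix $s$ with $ps>1+p$. Let $G$ divide this set, up to a remainder, into paths of $s$ users with edge probabilities 1, and give it no other edges.

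Every feasible set leaves all clusters with at most $2s$ users, so it is not viral. Yet $\Phi(0)=\Omega(n)$ by (10). Theorem 4, applied with all non-adjacent pairs compatible, yields a viral $1$-bounded set. Thus, for $k=1$, a compatibility relation preserves the possibility of virality on every network exactly when $\alpha(Z)=o(n)$.

## 6. RELATED WORK

**Link recommendation for content spread:** The problem is due to Chaoji et al. [4]. Swift et al. [18] add fairness constraints and give an LP-based algorithm, again for the RMPP objective. D'Angelo et al. [6] and Chen et al. [5] treat the exact cascade model, but use a global budget and require new edges to start at sources. Castiglioni et al. [3] prove inapproximability for edge addition under a global budget. Tong et al. [19] add edges to increase the leading adjacency eigenvalue.

**Assortativity:** Newman [14] observed that linking similar degrees makes random networks percolate earlier, although the giant component may end up smaller. Goltsev et al. [9] analyze such thresholds further. Salez [17] shows by interpolation that wiring two populations separately leaves asymptotically at least as many components as mixing them. These results are the closest in spirit to Lemma 4. They concern random graph ensembles, whereas we start from an arbitrary network and compare with every $k$-bounded set.

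**Message passing:** That message passing overestimates percolation is known [10, 12], and Lemma 2 is a version of this fact for blocks. Cantwell and Newman [2] also treat part of a network exactly within message passing. The function $F_\pi$ is a Bethe free energy [20], and Lemma 6 is a percolation analogue of Ruozzi's bound for the random cluster model [16]. The seeding rate plays the role of the ghost field in percolation theory [1].

## 7. CONCLUSION

We studied the exact cascade objective for undirected networks with random sources, a common probability on new edges, and plentiful candidates. In this setting, linking users of equal score asymptotically attains the best virality threshold available to any $k$ links per user. Below that threshold it is optimal for nonincreasing densities of the seeding rate. Above it, the worst-case price of relevance is cubic.

We do not find the best feasible set in the viral regime, and its approximability there remains open. Directed networks and user-dependent sharing probabilities lack the symmetry on which Lemma 4 rests. Our constants are asymptotic, and we have not tested the scores on real networks.

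## APPENDIX

## A. PROOF OF THEOREM 1

We reduce from Label Cover [8, 15]. For every $s>0$ there is an alphabet size $\Lambda$ for which the following is NP-hard. Given a biregular bipartite graph with a set of allowed label pairs on each edge, decide whether some labeling satisfies all edges or every labeling satisfies at most a fraction $s$. Duplicating vertices preserves the optimum, so we may assume that the graph is $D$-regular. Let it have $\nu$ vertices.

**Construction.** Choose constants in the following order:

- $\mu\ge1$ with $\exp\big(-p^2\mu(1-e^{-\varepsilon/4})/2\big)\le\varepsilon/2$;
- $s=\varepsilon/(8k^2\mu)$, which determines $\Lambda$;
- integers $L\ge8k\Lambda^2\mu^2/\varepsilon$ and $b\ge4kL\Lambda/\varepsilon$.

Set $h=\varepsilon/(4b)$ and $r=\mu/(LD)$. For each vertex $u$ and each $i\in[L]$, create a *community* $(u,i)$, which is a path of $b$ users with edge probabilities 1.

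For each $(i,j)\in[L]^2$, create a copy of the instance. In it, a left vertex $u$ has a *gate* user in community $(u,i)$, and a right vertex $v$ has one in $(v,j)$. All gates are distinct. Each gate is compatible with $\Lambda$ private *label users*, and there are no other compatible pairs. Within a copy, join each allowed pair of labels by an edge of probability $r$. Label users form at most a fraction $L\Lambda/b\le\varepsilon/4$ of all users.

**Satisfiable instances.** Link every gate to its correct label. Within copy $(i,j)$, community $(u,i)$ connects to some community $(v,j)$ with probability at least $p(1-(1-pr)^D)\ge p^2\mu/(2L)$. These events are independent over $j$ and involve distinct communities, each of which has a source with probability $1-e^{-\varepsilon/4}$. So $(u,i)$ is unreached with probability at most $\varepsilon/2$. The same holds on the right, and the spread is at least $(1-\varepsilon)n$.

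**Instances of value at most $s$.** A feasible $X$ picks at most $k$ labels per gate. Choosing one of them at random shows that each copy has at most $k^2s\nu D/2$ edges between picked labels. A community is reached only if one of the following events occurs.

1. It contains a source. This has probability at most $\varepsilon/4$.
2. One of its picked labels, or a label joined to one by a live edge, is a source. This has probability at most $hkL(1+\Lambda Dr)\le\varepsilon/8$.
3. A live path of two existing edges starts at one of its picked labels. This has probability at most $kL(\Lambda Dr)^2\le\varepsilon/8$.
4. A live edge joins one of its picked labels to another picked label. Averaged over the $\nu L$ communities, this has probability at most $L^2k^2s\nu Dr/(\nu L)=\varepsilon/8$.

Even if all label users are reached, the spread is below $\varepsilon n$. □

## B. PROOF OF LEMMA 4

Let $Q_v=1-a_v$ at the fixed point. For each port $i$ of $v$, the hit at $i$ is independent of everything else, so
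$$Q_v=(1-x_i)(1-px_{\pi(i)}).$$

The map $y\mapsto(1-y)(1-py)$ is a bijection of $[0,1]$ with negative derivative. Let $y(Q)$ be its inverse, and define
$$g(Q)=p\big(y-y^2/2\big)+Q\ln(1-py)\qquad\text{at }y=y(Q).$$
The partial derivative of the right side in $y$ vanishes at $y(Q)$. Hence $g'(Q)=\ln(1-p\,y(Q))$.

In the variables $\ell_i=-\ln(1-\sigma_i)$, the function
$$H=\mathbf E\sum_B\exp\Big(-h|B|-\sum_{\text{ports }i\text{ of }B}\ell_i\Big)$$
is convex. At the fixed point, $\partial H/\partial\ell_i=-Q_v$ for each port $i$ of $v$.

Evaluate $F_{\rm id}$ at $\gamma_v=y(Q_v)$ using (4), and bound $H$ below by its tangent plane at the fixed point for $\pi$. This gives
$$\Phi(h)-\varphi_\pi(h)\ \ge\ \frac12\sum_i\Delta(x_i,x_{\pi(i)}),$$
where, with $Q=(1-s)(1-pt)$ and $Q'=(1-t)(1-ps)$,
$$\Delta(s,t)=g(Q)+g(Q')-p(s+t-st)-Q\ln(1-pt)-Q'\ln(1-ps).$$
It remains to prove that $\Delta(s,t)\ge p(1-p)(s-t)^2/4$. The function $\Delta$ is symmetric and vanishes on the diagonal, so assume $s\ge t$.

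Since $(1-s)(1-ps)\le Q'$, we have $y(Q')\le s$. Move from the diagonal point $(y(Q'),y(Q'))$ to $(s,t)$ along the curve on which $Q'$ is constant. The first coordinate increases and the second does not, so we can parametrize the curve by their difference $d$. Below, $s$, $t$ and $Q$ denote the current values on this curve.

If $Q$ and $Q'$ are treated as independent variables, the partial derivatives of the expression for $\Delta$ in $s$ and $t$ vanish. Also, $Q=Q'-(1-p)d$. Therefore the derivative of $\Delta$ with respect to $d$ is
$$(1-p)\big[\ln(1-pt)-\ln(1-p\,y(Q))\big].$$
With $m=(s+t)/2$, we have
$$Q=(1-m)(1-pm)-\frac{(1-p)d}2-\frac{pd^2}4\le(1-m)(1-pm).$$
So $y(Q)\ge m=t+d/2$, and the derivative is at least $p(1-p)d/2$. Integrating from $d=0$ proves the claim. □

## C. PROOF OF LEMMA 5

Let $S$ be a Poisson variable plus independent Bernoulli($\sigma_j$) variables, with all $\sigma_j<1$. Write $P_m=\Pr[S=m]$ and $P_{\ge2}=\Pr[S\ge2]$. Let $S^{-j}$ omit the $j$th Bernoulli variable.

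The generating function of $S$ is $P_0e^{\beta z}\prod_j(1+w_jz)$, where $\beta$ is the Poisson mean and $w_j=\sigma_j/(1-\sigma_j)$. Comparing coefficients gives
$$P_1^2=2P_0P_2+\sum_j(P_0w_j)^2,\qquad P_0w_j=\sigma_j\Pr[S^{-j}=0].$$
Since $2P_0P_2+2P_1P_{\ge2}+P_{\ge2}^2\le2P_{\ge2}$, it follows that

$$\Pr[S\ge1]^2\le\sum_j\sigma_j^2\Pr[S^{-j}=0]+2\Pr[S\ge2].\tag{11}$$

Now condition on the partition into blocks, and fix a block with hit count $N$. For each of its ports $i$, let $r_i=\Pr[N^{-i}\ge1]$. Apply (11) to $S=N^{-i}$, multiply by $\sigma_i$, and sum over $i$. To bound the right side, use
$$\sum_{i\ne j}\sigma_i\Pr[N^{-i,-j}=0]\le r_j$$
and
$$\sum_i\sigma_i\Pr[N^{-i}\ge2]\le\mathbf E\big[N\mathbf 1[N\ge3]\big]\le3\,\mathbf E(N-2)^+ .$$
The result is
$$\sum_i\sigma_ir_i^2\le\sum_i\sigma_i^2r_i+6\,\mathbf E(N-2)^+ .$$

Sum over the blocks and average over the partition. At the fixed point $\mathbf E\,r_i=x_i$, and so $\mathbf E\,r_i^2\ge x_i^2$. Hence
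$$p\sum_ix_{\pi(i)}x_i^2\le p^2\sum_ix_{\pi(i)}^2x_i+6W_\pi .$$
The two sums are equal because $\pi$ is an involution, which proves the lemma. □
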